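# A $d^{2/3}$ Threshold for Sampling and Accuracy of the K-Norm Gradient Mechanism in Private Covariate Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

The private covariate balancing estimator of Ohnishi and Awan draws its propensity parameter from the K-norm gradient (KNG) mechanism. They leave open whether this draw can be computed efficiently. We study the question for $d$ features in the unit ball and a Euclidean parameter domain. Let $\kappa$ be the smallest curvature of the loss at the nonprivate fit, and consider databases whose fit is interior and whose linearized KNG error is below a small constant. If $n\epsilon\kappa\gtrsim d^{2/3}$, the draw is close to the fit and can be approximately sampled in polynomial time. The exponent $2/3$ is sharp for both conclusions. At any smaller exponent, the draw can stay far from the fit while its linearized error vanishes, and simulating even the final scalar effect estimate is NP-hard. These examples are exactly balanced experiments with no treatment effect, and they cover the ATE, ATT, ATC and ATO scores. When the parameter constraint binds, finding a nearly best-balancing logistic model is itself NP-hard, with or without privacy.

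## 1. Introduction

Covariate balancing methods fit a propensity model by equating weighted feature sums between treatment arms. For the scoring rules of Zhao (2019), the imbalance is the gradient of a convex loss. Ohnishi and Awan (2024) use this fact to privatize the fit with KNG, which samples a parameter with density decreasing exponentially in the gradient norm. They prove finite-sample perturbation bounds and, in fixed dimension, a centered limit law for the privacy error.

Their privacy proof assumes an exact KNG draw on every database. Their rejection sampler has no polynomial running-time bound, and they list efficient sampling as a problem for future work. Convexity of the loss does not settle the matter, because the norm of a convex function's gradient need not be convex.

We make three contributions, all for the Euclidean parameter ball used in their experiments.

First, we sharpen their perturbation bound. At an interior fit, the KNG error is bounded by the error of its linearization plus a drift caused by the Hessian determinant. When both terms are small, two changes of variables make the density log-concave on a convex set carrying nearly all its mass. This gives a polynomial-time approximate sampler whenever the linearized error is small and $n\epsilon\kappa\gtrsim d^{2/3}$. Their parameter bound becomes informative only when $n\epsilon\kappa\gtrsim d$.

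Second, and mainly, we show that $2/3$ cannot be lowered. Below this exponent, the drift can force KNG to solve an instance of maximum clique, whose answer can be read from the released treatment effect. On the same databases, the privacy error exceeds its predicted standard deviation by a factor of order at least $d^{1/6}$. The result holds for every score in their family except $(\alpha,\beta)=(-1/2,-1/2)$. In particular, it holds for ordinary logistic regression.

Finally, we show that the interior-fit condition cannot be dropped. Without it, approaching the smallest attainable imbalance is NP-hard even when $n$ is an arbitrarily large fixed power of $d$.

Section 2 fixes the framework and Section 3 states the results. Section 4 describes what remains open. All proofs are in the supplement.

### 1.1 Current Literature

Reimherr and Awan (2019) introduced KNG, building on the K-norm noise of Hardt and Talwar (2010). Asi and Duchi (2020) study it as the gradient mechanism. Awan and Rao (2023) give an exact rejection sampler. For curvature between $\kappa$ and $\Lambda$, its envelope guarantees an acceptance probability of $(\kappa/\Lambda)^d$. Lebeda et al. (2025) describe private covariate balancing as intractable beyond a few features. We know of no earlier NP-hardness theorem for KNG, and of no polynomial bound in growing dimension for sampling it with a balancing loss. The exponential mechanism for a Lipschitz convex loss is log-concave and can be implemented in polynomial time (Bassily et al., 2014).

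Other private causal methods use different mechanisms (Guha and Reiter, 2025; Lebeda et al., 2025; Lee and Chen, 2026; Stewardson et al., 2026). Our threshold concerns KNG and does not apply to them.

Several of our tools are known. The Jacobian that arises from solving a randomly perturbed score equation is central to objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012) and to randomize-then-optimize sampling (Bardsley et al., 2014). Our leverage calculations follow the pattern of the volumetric barrier (Vaidya, 1996) and use the self-concordance property of Bach (2010). Johnson and Geyer (2012) use radial transformations to lighten tails for sampling. The hard cubic form is due to Nesterov (2003) and rests on the theorem of Motzkin and Straus (1965).

## 2. Preliminaries

### 2.1 Covariate Balancing Propensity Score Estimation

A database $D$ has $n$ records $(\phi_i,Z_i,Y_i)$, where $\phi_i$ lies in the unit ball of $\mathbb R^d$, $Z_i\in\{0,1\}$ and $Y_i\in[0,1]$. We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_H^2=h^\top Hh$. For an overlap bound $\eta\in(0,1/2)$, the parameter domain is
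$$\Theta=\{\theta:\|\theta\|\le R\},\qquad R=\log\{(1-\eta)/\eta\}.$$

For $(\alpha,\beta)\in[-1,0]^2$, the arm weights at linear predictor $s$ are
$$w_1(s)=e^{\alpha s}(1+e^s)^{-(\alpha+\beta+1)},\qquad w_0(s)=e^sw_1(s).$$
The pairs $(-1,-1)$, $(0,-1)$, $(-1,0)$ and $(0,0)$ target the average effect in the whole, treated, control and overlap populations (ATE, ATT, ATC and ATO). The last pair gives the logistic likelihood. Let $M$ and $\underline w$ be the largest and smallest weights on $[-R,R]$.

The balancing loss $\mathcal L_n$ has gradient and Hessian
$$g_n(\theta)=\frac1n\sum_i\{(1-Z_i)w_0(\theta^\top\phi_i)-Z_iw_1(\theta^\top\phi_i)\}\phi_i,\qquad H(\theta)=\frac1n\sum_iq_{Z_i}(\theta^\top\phi_i)\phi_i\phi_i^\top,$$
where $q_0=w_0'$ and $q_1=-w_1'$. Each $q_z$ is either strictly positive or identically zero, and at least one is positive. The covariate imbalance is $\|g_n(\theta)\|$.

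### 2.2 The Private Estimator

The first stage of Ohnishi and Awan (2024) draws $\tilde\theta$ from the density
$$f_D(\theta)\propto\exp\{-a\|g_n(\theta)\|\}\,1\{\theta\in\Theta\},\qquad a=\frac{n\epsilon}{4M}.\tag{1}$$
This draw is $\epsilon$-differentially private.

Let $A_z(\theta)=n^{-1}\sum_{i:Z_i=z}w_z(\theta^\top\phi_i)Y_i$, and let $B_z(\theta)$ be the same average without $Y_i$. For a floor $0<b<\eta\underline w$, define
$$\tau_b(\theta)=\operatorname{clip}_{[0,1]}\frac{A_1}{\max(B_1,b)}-\operatorname{clip}_{[0,1]}\frac{A_0}{\max(B_0,b)}.$$
The released estimate $\tilde\tau_b$ evaluates this expression at $\tilde\theta$, after adding independent Laplace noises of scales $M/(n\epsilon_j)$, $j=1,\dots,4$, to the four averages. All probabilities below are conditional on $D$.

### 2.3 Interior Fits and Efficient Simulation

Fix a margin $r_0\in(0,R)$.

**Assumption 1 (Interior fit).** There is a $\hat\theta$ with $g_n(\hat\theta)=0$ and $\|\hat\theta\|\le R-r_0$. The matrix $H_0=H(\hat\theta)$ has smallest eigenvalue $\kappa>0$.

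Let $W$ have density proportional to $e^{-\|w\|}$ on $\mathbb R^d$. The fixed-dimensional theory approximates $\tilde\theta-\hat\theta$ by $H_0^{-1}W/a$. The mean square of this *linearized error* is
$$\sigma_D^2=\frac{(d+1)\operatorname{tr}H_0^{-2}}{a^2}.$$
We write $\mathcal D(\gamma,\sigma_0)$ for the databases, of any size and dimension, that satisfy Assumption 1, $\sigma_D\le\sigma_0$ and $a\kappa\ge d^\gamma$.

An algorithm *simulates* a random vector with error $\delta$ if its output can be coupled with that vector so that they differ by more than $2^{-n}$ with probability at most $\delta$.

In complexity statements, $\alpha,\beta,\eta,b$ and the budgets are fixed rationals. Our hard databases have rational entries. For the positive result, we count real arithmetic operations, as is customary in log-concave sampling. Constants $c,C>0$ may change from line to line. They depend only on $(\alpha,\beta,\eta,r_0)$, except in the lower bounds, where they may also depend on the other fixed parameters.

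## 3. Methodologies

### 3.1 Overview

In the coordinates $u=g_n(\theta)$, the density (1) is proportional to
$$\exp\{-a\|u\|-F(u)\},\qquad F(u)=\log\det H\{g_n^{-1}(u)\}.\tag{2}$$
Without $F$, one could draw $u=W/a$ and solve a convex program. The term $F$ pushes KNG toward parameters where the Hessian determinant is small. We measure the resulting drift by
$$\rho_D=\frac{(d+1)(\operatorname{tr}H_0^{-1})^{1/2}}{a^2\kappa^{3/2}}.$$
Cauchy–Schwarz gives $\operatorname{tr}H_0^{-1}\le a\sigma_D$, so
$$\rho_D\le\sigma_D^{1/2}\,\frac{d+1}{(a\kappa)^{3/2}}.\tag{3}$$
This inequality is the source of the exponent $2/3$.

### 3.2 Guarantees Above the Threshold

**Theorem 1 (Conditional perturbation).** Under Assumption 1,
$$\mathrm E\|\tilde\theta-\hat\theta\|^2\le C(\sigma_D+\rho_D)^2.$$
If also $\sigma_D+\rho_D\le c$, then $\mathrm E\|g_n(\tilde\theta)\|^2\le Cd^2/a^2$.

The proof is in Appendix B.1. By (3), when $a\kappa\ge d^{2/3}$, a vanishing linearized error implies a vanishing actual error.

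The root mean squared bound in Theorem A.1 of Ohnishi and Awan (2024) is at least a constant times $d/(a\kappa)$. We have $\sigma_D\le(d+1)/(a\kappa)$ and $\rho_D\le\{(d+1)/(a\kappa)\}^2$. Hence Theorem 1 is at least as strong, up to constants, whenever their bound is informative. Its balance bound also removes the condition-number factor from their Proposition 3.

**Theorem 2 (Polynomial-time sampling).** There is a constant $\sigma_0>0$ and an algorithm, with running time polynomial in $n$ and $d$, that simulates $(\tilde\theta,\tilde\tau_b)$ with error $C\exp(-cd^{1/6})$ on every database in $\mathcal D(2/3,\sigma_0)$.

The algorithm and proof are in Appendix B.2. The class contains every database satisfying Assumption 1 and $a\kappa\ge Cd$. Well inside that smaller range, one convex program suffices.

**Corollary 1 (Comparison with objective perturbation).** Under Assumption 1, let $\theta^\circ$ minimize $\mathcal L_n(\theta)-W^\top\theta/a$ over $\Theta$. The laws of $\tilde\theta$ and $\theta^\circ$ have total variation distance at most $Cd/(a\kappa)$, and $\mathrm E\|\theta^\circ-\hat\theta\|^2\le C\sigma_D^2$.

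The proof is in Appendix B.3.

### 3.3 Lower Bounds Below the Threshold

Call a database a *balanced null experiment* if its features include an intercept, every feature value that occurs has the same treated fraction, and the outcome is a function of the features alone. Define
$$\mathrm{sd}_D^2=\frac{d+1}{a^2}\|H_0^{-1}\nabla\tau_b(\hat\theta)\|^2+\frac2{b^2}\sum_{j=1}^4\Big(\frac M{n\epsilon_j}\Big)^2.$$
This is an upper bound on the privacy variance predicted by Theorem 3.3 of Ohnishi and Awan (2024), with its coefficients evaluated on $D$.

**Theorem 3 (Sharpness of the exponent).** Let $(\alpha,\beta)\ne(-1/2,-1/2)$, and fix $\gamma<2/3$ and $\sigma_0>0$.

(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm simulates $\tilde\tau_b$ with error $1/4$ on all balanced null experiments in $\mathcal D(\gamma,\sigma_0)$. The same holds for $\tilde\theta$.

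(ii) There is a sequence of such experiments with $d\to\infty$, $\sigma_D\to0$ and $\tau_b(\hat\theta)=0$ for which, with probability tending to one,
$$\|\tilde\theta-\hat\theta\|\ge c,\qquad|\tilde\tau_b|\ge c\,d^{1/6}\,\mathrm{sd}_D.$$

The proof is in Appendices C.1–C.4. The construction uses many rare categories, whose Hessian entries all depend weakly on one shared coefficient. Together they exert a large force on that coefficient through $F$. A balance equation ties the coefficient to a cubic form in other coefficients, and the force drives that form to its maximum.

Part (ii) is consistent with the fixed-dimensional theorems of Ohnishi and Awan. It shows that a small linearized error is not enough to extend them to growing dimension.

**Remark (Choice of mechanism).** On the databases of part (ii), Corollary 1 shows that $\theta^\circ$ remains accurate. Objective perturbation obtains pure differential privacy by adding a ridge penalty with coefficient of order $1/a$ (Chaudhuri et al., 2011; Kifer et al., 2012). By strong convexity, this moves $\theta^\circ$ by at most $C/(a\kappa)\le C\sigma_D$. On these databases, the regularization that KNG avoids costs much less than the drift it introduces.

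### 3.4 Binding Parameter Constraints

When no interior root exists, KNG still nearly minimizes imbalance. The function $\|g_n\|$ is $C$-Lipschitz on $\Theta$. For $a\ge1$, shrinking $\Theta$ by the factor $1/a$ toward a minimizer and comparing volumes gives
$$\Pr\Big\{\|g_n(\tilde\theta)\|>\min_\Theta\|g_n\|+x\Big\}\le a^de^{C-ax}.\tag{4}$$
The next theorem shows that this guarantee is computationally hard to match.

**Theorem 4 (Hardness of optimal balance).** Fix any $(\alpha,\beta)\in[-1,0]^2$ and any $\gamma>0$. Consider the databases with $aH(\theta)\succeq d^\gamma I$ throughout $\Theta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, private or not, returns on each of them, with probability at least $2/3$, a $\theta\in\Theta$ satisfying
$$\|g_n(\theta)\|\le\min_\Theta\|g_n\|+d^{-130}.$$
Under the same assumption, none simulates $\tilde\theta$ on them with error $1/4$.

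The proof is in Appendix C.5. We have not optimized the exponent $130$.

## 4. Concluding Remarks

Among databases with an interior fit and small linearized error, the same exponent $2/3$ governs the accuracy and the tractability of KNG. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the mechanism has no polynomial-time implementation on the full record domain.

Our sampler is approximate and is guaranteed only on the stated class, so it does not by itself certify pure differential privacy. The hard databases are worst-case constructions and say nothing against the low-dimensional experiments of Ohnishi and Awan. We have not determined the complexity for interior fits with $d^{2/3}\le a\kappa\ll d$ and large linearized error. We also do not know whether Theorem 3 holds at $(\alpha,\beta)=(-1/2,-1/2)$.

---

# Supplementary material

## A. Supporting bounds

Appendices A and B work under Assumption 1. Write $\sigma=\sigma_D$, $\rho=\rho_D$, $t=a^2/(d+1)$ and $S=t\kappa^2$. Then
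$$S\ge\sigma^{-2},\qquad\rho S=(\kappa\operatorname{tr}H_0^{-1})^{1/2}\le\sqrt d\le\sigma a\kappa.\tag{5}$$

Modify each nonzero $q_z$ outside $[-R,R]$ so that it is smooth, positive, and constant outside a larger interval. Extend the loss accordingly. This changes nothing on $\Theta$. We now have $|q_z'|+|q_z''|\le Cq_z$ on $\mathbb R$, and each nonzero $q_z$ lies between two positive constants. Thus $cH_0\preceq H(\theta)\preceq CH_0$ on $\mathbb R^d$, and $g_n$ is a diffeomorphism of $\mathbb R^d$. Denote its inverse by $\theta(u)$.

Let $\mathsf Q$ be the law of $W/a$, and define $d\pi\propto e^{-F}d\mathsf Q$. By (2), $\tilde\theta$ has the law of $\theta(u)$ under $\pi$, conditioned on $\theta(u)\in\Theta$.

Put $\lambda_i=q_{Z_i}(\theta^\top\phi_i)$, and let $\lambda_i^0$ be its value at $\hat\theta$. For real numbers $y_i$, Cauchy–Schwarz gives
$$\Big\|\frac1n\sum_i\lambda_iy_i\phi_i\Big\|_{H^{-1}}^2\le\frac1n\sum_i\lambda_iy_i^2.\tag{6}$$

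**Lemma 1 (Concentration).** If $f:\mathbb R^d\to\mathbb R$ is $\ell$-Lipschitz and $\ell\le a/2$, then
$$\mathrm E_{\mathsf Q}\exp(f-\mathrm E_{\mathsf Q}f)\le\exp\{2(d+1)\ell^2/a^2\}.$$

*Proof.* By scaling, take $a=1$. The characteristic function of $W$ is $(1+\|\cdot\|^2)^{-(d+1)/2}$. Hence $W$ has the law of $\|\Gamma'\|\Gamma$, for independent standard Gaussian vectors $\Gamma\in\mathbb R^d$ and $\Gamma'\in\mathbb R^{d+1}$.

Let $\bar f(\Gamma')=\mathrm E(f\mid\Gamma')$, which is $\ell\sqrt d$-Lipschitz. Gaussian concentration gives $\mathrm E(e^f\mid\Gamma')\le\exp(\bar f+\ell^2\|\Gamma'\|^2/2)$. Cauchy–Schwarz and a second use of Gaussian concentration give
$$\mathrm Ee^{f-\mathrm Ef}\le e^{d\ell^2}(1-2\ell^2)^{-(d+1)/4}\le e^{2(d+1)\ell^2}.\qquad\square$$

**Lemma 2 (The determinant term).** On $\mathbb R^d$, we have $\|\nabla F\|\le\ell_F:=C\rho t\kappa$ and $\|\nabla^2F\|_{\rm op}\le C\rho t$. Moreover, $\ell_F\le C\sigma a$.

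*Proof.* Let $\Phi(\theta)=\log\det H(\theta)$ and $\Pi_{ij}=n^{-1}(\lambda_i\lambda_j)^{1/2}\phi_i^\top H^{-1}\phi_j$. The matrix $\Pi$ is an orthogonal projection, so $\sum_j\Pi_{ij}^2=\Pi_{ii}$. Since $\|\phi_i\|\le1$,
$$\Pi_{ii}\le n^{-1}\lambda_i\|H^{-1}\phi_i\|\le C\lambda_i/(n\kappa).$$

In a direction $h$, write the first two derivatives of $\lambda_i$ as $\lambda_iy_i$ and $\lambda_iy_i'$, where $|y_i|\le C|h^\top\phi_i|$ and $|y_i'|\le C(h^\top\phi_i)^2$. Then
$$\nabla\Phi^\top h=\sum_i\Pi_{ii}y_i,\qquad h^\top\nabla^2\Phi\,h=\sum_i\Pi_{ii}y_i'-\sum_{i,j}\Pi_{ij}^2y_iy_j.$$
For the first expression, use Cauchy–Schwarz and $n^{-1}\sum_i\lambda_i\|H^{-1}\phi_i\|^2=\operatorname{tr}H^{-1}$. For the second, use $|y_iy_j|\le(y_i^2+y_j^2)/2$. This gives
$$|\nabla\Phi^\top h|\le C(\operatorname{tr}H_0^{-1})^{1/2}\|h\|_H,\qquad|h^\top\nabla^2\Phi\,h|\le C\|h\|_H^2/\kappa.$$

Now move $u$ along a line at unit speed. Then $\dot\theta=H^{-1}\dot u$, so $\|\dot\theta\|\le C/\kappa$ and $\|\dot\theta\|_H\le C\kappa^{-1/2}$. Differentiating again gives
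$$H\ddot\theta=-\frac1n\sum_iq_{Z_i}'(\theta^\top\phi_i)(\dot\theta^\top\phi_i)^2\phi_i.$$
By (6), $\|\ddot\theta\|_H\le C\|\dot\theta\|\|\dot\theta\|_H\le C\kappa^{-3/2}$. The chain rule yields
$$|\dot F|\le C(\operatorname{tr}H_0^{-1}/\kappa)^{1/2},\qquad|\ddot F|\le C\kappa^{-2}+C\kappa^{-3/2}(\operatorname{tr}H_0^{-1})^{1/2}.$$
These are the stated bounds, because $\operatorname{tr}H_0^{-1}\ge1/\kappa$. The last claim follows from (5). $\square$

Define the norm
$$\|u\|_*=\|H_0^{-1}u\|+\Big\{\frac1{n\kappa}\sum_i\lambda_i^0(\phi_i^\top H_0^{-1}u)^4\Big\}^{1/4}.$$

**Lemma 3 (Linearization).** We have $\|u\|_*\le2\|u\|/\kappa$, $\mathrm E_{\mathsf Q}\|u\|_*^2\le9\sigma^2$, and
$$\|\theta(u)-\hat\theta\|\le\|u\|_*+C\|u\|_*^2.$$

*Proof.* The quantity in braces is at most $\kappa^{-1}\|H_0^{-1}u\|^2\,u^\top H_0^{-1}u\le\kappa^{-4}\|u\|^4$. This proves the first claim.

The Gaussian representation of $W$ gives $\mathrm E_{\mathsf Q}\|H_0^{-1}u\|^2=\sigma^2$ and $\mathrm E_{\mathsf Q}(h^\top u)^4\le6\|h\|^4/t^2$. Also $\|H_0^{-1}\phi_i\|^2\le\|H_0^{-2}\phi_i\|$. The quantity in braces therefore has mean at most
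$$\frac{6\operatorname{tr}H_0^{-3}}{t^2\kappa}\le\frac{6\sigma^2}S\le6\sigma^4.$$
Minkowski's inequality proves the second claim.

Let $h=H_0^{-1}u$. Taylor's theorem gives $g_n(\hat\theta+h)-u=n^{-1}\sum_i\lambda_i^0y_i\phi_i$ with $|y_i|\le C(h^\top\phi_i)^2$. Strong convexity in the $H_0$ norm and (6) give
$$\|\theta(u)-\hat\theta-h\|_{H_0}\le C\|g_n(\hat\theta+h)-u\|_{H_0^{-1}}\le C\kappa^{1/2}\|u\|_*^2.$$
The third claim follows. $\square$

By Lemma 3, we can fix a constant $r_1>0$ such that $\|u\|_*\le3r_1$ implies $\theta(u)\in\Theta$.

## B. Proofs of the guarantees above the threshold

### B.1 Proof of Theorem 1

Since $\|\tilde\theta-\hat\theta\|\le2R$, we may assume that $\sigma+\rho$ is below a small constant. Then $\ell_F\le a/4$.

Let $f$ be $\ell$-Lipschitz with $\ell\le a/4$. Apply Lemma 1 to $f-F$, and apply Jensen's inequality to the normalizing constant of $\pi$. This gives
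$$\mathrm E_\pi\exp(f-\mathrm E_{\mathsf Q}f)\le\exp\{2(\ell+\ell_F)^2/t\}.\tag{7}$$

Take $f=\vartheta\|u\|_*$ with $\vartheta=\max(\sqrt S,\rho S)/8$. By (5), its Lipschitz constant is at most $2\vartheta/\kappa\le a/4$. The exponent in (7) is at most $C\vartheta^2/S\le C\vartheta(\sigma+\rho)$. Markov's inequality and Lemma 3 give
$$\pi\{\|u\|_*>C(\sigma+\rho)+x\}\le e^{-x\sqrt S/8}\le e^{-x/(8\sigma)}\qquad(x\ge0).\tag{8}$$
Hence $\mathrm E_\pi\|u\|_*^2\le C(\sigma+\rho)^2$ and $\pi\{\theta(u)\in\Theta\}\ge1/2$. On the latter event,
$$\|\theta(u)-\hat\theta\|\le\min(2R,\|u\|_*+C\|u\|_*^2)\le C\|u\|_*.$$
This proves the first bound.

Next take $f=a\|u\|/4$, whose $\mathsf Q$-mean is $d/4$. Then (7) gives
$$\mathrm E_\pi e^{a\|u\|/4}\le e^{3(d+1)/4}.\tag{9}$$
Thus $\mathrm E_\pi\|u\|^2\le Cd^2/a^2$. Conditioning on $\theta(u)\in\Theta$ at most doubles this quantity. $\square$

### B.2 Proof of Theorem 2

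On $\mathcal D(2/3,\sigma_0)$, we have $S\ge d^{1/3}/2$, and (3) gives $\rho\le2\sqrt{\sigma_0}$. Put $h_0=a/(d+1)$ and define
$$\Psi(v)=(1+h_0\|v\|)v,\qquad\mathcal C=\{v:h_0\|v\|\le2,\ \|v\|_*\le r_1\}.$$
The set $\mathcal C$ is convex. Under $\pi$, the vector $v=\Psi^{-1}(u)$ has density proportional to $e^{-\mathcal E(v)}$, where
$$\mathcal E(v)=\big[a\|v\|-(d-1)\log(1+h_0\|v\|)-\log(1+2h_0\|v\|)\big]+t\|v\|^2+F\{\Psi(v)\}.$$

The algorithm has three steps.

1. Compute $\hat\theta$ and $H_0$.
2. Sample $v$ from the density proportional to $e^{-\mathcal E}$ on $\mathcal C$.
3. Return $\theta\{\Psi(v)\}$ and run the Laplace stage at this parameter.

**Truncation.** For $v\in\mathcal C$, we have $\|\Psi(v)\|_*\le3r_1$, so the output lies in $\Theta$. Conversely, $\Psi(\mathcal C)$ contains every $u$ with $a\|u\|\le6(d+1)$ and $\|u\|_*\le r_1$. For small $\sigma_0$, (8) and (9) show that the complement of $\Psi(\mathcal C)$ has $\pi$-probability at most $e^{-r_1\sqrt S/16}+e^{-3d/4}$. The total variation error from truncation is therefore at most $C\exp(-cd^{1/6})$.

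**Convexity.** The bracket in $\mathcal E$ is a convex function of $\|v\|$ with derivative zero at the origin. It is therefore convex in $v$.

On $\mathcal C$, the derivative $(1+h_0\|v\|)I+h_0vv^\top/\|v\|$ of $\Psi$ has norm at most $5$ and is $4h_0$-Lipschitz. By Lemma 2, the gradient of $F\circ\Psi$ has Lipschitz constant at most
$$25C\rho t+4h_0\ell_F\le C(\rho+\sigma)t.$$
For small $\sigma_0$, this is less than the curvature $2t$ of $t\|v\|^2$. Hence $\mathcal E$ is convex on $\mathcal C$.

**Running time.** We use the following standard result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Suppose a convex body with a membership oracle lies between known concentric balls of radii $r_-$ and $r_+$. Suppose $\mathcal E$ is convex and $\ell$-Lipschitz on the body and has an evaluation oracle. Then the density proportional to $e^{-\mathcal E}$ can be sampled within total variation $\delta$, using a number of operations and oracle calls polynomial in $d$, $r_+/r_-$, $\ell r_+$ and $\log(1/\delta)$.

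Here $r_+=2/h_0$, $r_-=\min(r_+,r_1\kappa/2)$ and $\ell\le Ca$. Both $r_+/r_-$ and $\ell r_+$ are at most $Cd$. We take $\delta=e^{-d}$.

Each evaluation requires one determinant and the minimizer $\theta(u)$ of $\mathcal L_n(\theta)-u^\top\theta$ over $\Theta$. This program has condition number at most $C/\kappa\le Ca$. Projected gradient descent solves it to accuracy $2^{-j}$ in time polynomial in $n,d,j$, so numerical errors can be made exponentially small. Finally, the Laplace stage is a Lipschitz function of the parameter for fixed noises, so the coupling extends to $\tilde\tau_b$. $\square$

### B.3 Proof of Corollary 1

Let $u=W/a$. If $\|u\|_*\le r_1$, then $\theta^\circ=\theta(u)$. Hence $\|\theta^\circ-\hat\theta\|\le C\|u\|_*$ in all cases, and Lemma 3 gives the moment bound.

For the other claim, we may assume $d/(a\kappa)$ is small. Lemma 1, Lemma 2 and (5) give
$$\chi^2(\pi\,\|\,\mathsf Q)\le e^{8\ell_F^2/t}-1\le C\{d/(a\kappa)\}^2.$$
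Also $\mathsf Q\{\theta(u)\notin\Theta\}\le3\sigma/r_1\le Cd/(a\kappa)$. Together these bounds prove the claim. $\square$

## C. Proofs of the lower bounds

### C.1 Balanced cells and a cubic form

Fix positive integers $n_0,n_1$ such that $s_0=\log(n_1/n_0)$ lies in $(0,(R-r_0)/2)$. Define
$$\psi(s)=n_0w_0(s_0+s)-n_1w_1(s_0+s)=n_1w_1(s_0+s)(e^s-1).$$
Then $\psi(0)=0$, $\psi'>0$, and
$$\psi''(0)=n_1(2w_1'+w_1)(s_0),\qquad\psi'''(0)=n_1(3w_1''+3w_1'+w_1)(s_0).$$
The function $3w_1''+3w_1'+w_1$ is not identically zero, because every nonzero solution of that differential equation changes sign. The function $2w_1'+w_1$ vanishes identically only when $\alpha=\beta=-1/2$. By analyticity, we can choose $n_0,n_1$ so that $\psi'''(0)\ne0$. Outside the exceptional case, we can also arrange that $\chi:=\psi''(0)/\psi'(0)^2\ne0$.

A *cell* $v$ consists of $n_1$ treated and $n_0$ control records, all with feature vector $v/2$. Here $v$ has first coordinate $1$ and $\|v\|\le2$. Write
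$$\theta=(2s_0,0,\dots,0)+2\zeta.$$
The cell then contributes $\psi(v^\top\zeta)v/(2n)$ to $g_n$. On $\Theta$, we have $|v^\top\zeta|\le2R$. On this interval, $\psi'$ lies between positive constants and the derivatives of $\psi$ that we use are bounded.

Take a graph with edge set $E$, no isolated vertices, and clique number $\omega\ge2$. Let $m$ be its total number of vertices and edges, and assume $m$ is large. Index $x\in\mathbb R^m$ by vertices and edges, and set
$$P(x)=\sum_{\{i,j\}\in E}x_ix_jx_{ij}.$$
The Motzkin–Straus theorem states that $\sum_{\{i,j\}\in E}p_ip_j$ has maximum $(1-1/\omega)/2$ over probability vectors $p$. Let $\varrho=(R^2/4-s_0^2)^{1/2}$. Applying Cauchy–Schwarz to the edge coordinates and optimizing the split of the norm gives Nesterov's identity
$$P^*:=\max_{\|x\|\le\varrho}P(x)=\varrho^3\sqrt{\tfrac2{27}(1-1/\omega)}.\tag{10}$$
Cauchy–Schwarz also gives $|P(x)|\le\|x\|^3$ and $\|\nabla P(x)\|\le C\|x\|^2$.

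Put $L=m^3$. Different clique numbers give values of $P^*$ at least $c/m^2$ apart. Thus an approximation of $P^*$ within $C/L$ determines $\omega$, which is NP-hard to compute.

Fix a sign $\iota$, to be chosen below. For each edge $\{i,j\}$ and each $\varsigma\in\{\pm1\}^3$, define
$$\iota_\varsigma=\iota\varsigma_1\varsigma_2\varsigma_3,\qquad v_{ij,\varsigma}=L^{-1}(\varsigma_1e_i+\varsigma_2e_j+\varsigma_3e_{ij}).$$
There are $8|E|\le L$ such vectors. For each edge, the sum of $\varsigma_1\varsigma_2\varsigma_3\psi(v_{ij,\varsigma}^\top x)$ over $\varsigma$ is a third mixed difference. It equals the oriented integral of $\psi'''(t_1+t_2+t_3)$ over the box with half-sides $x_i/L$, $x_j/L$ and $x_{ij}/L$. Since $\sum_E|x_ix_jx_{ij}|\le\|x\|^3$, we obtain, uniformly for $\|x\|\le R$,
$$\bar N(x):=\sum_{\{i,j\},\varsigma}\iota_\varsigma\psi(v_{ij,\varsigma}^\top x)=8\iota\psi'''(0)L^{-3}P(x)+O(L^{-4}).\tag{11}$$

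### C.2 The database for Theorem 3

Choose an integer $\nu\ge40$ with $2\nu-12>3\nu\gamma$, and let $\iota$ be the sign of $\chi\psi'''(0)$. Set
$$k=L^{3\nu},\quad K=L^{\nu+16},\quad T=L^{2\nu-10},\quad\Delta=L^{-2\nu-1},\quad\mu=\frac1{K\Delta}=L^{\nu-15}.$$
The coordinates are $\zeta=(s,r,y,x)\in\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^m$, so $d=k+m+2$. The database contains $T$ copies of the following list.

| Type | Cell $v$ | Multiplicity | Outcome |
|---|---|---|---|
| Category, for each $j\le k$ and each sign | $(1,\Delta,\pm e_j,0)$ | $K$ | $1/2$ |
| Reference | $(1,-\Delta,0,0)$ | $2kK$ | $1/2$ |
| Graph, for each edge and each $\varsigma$ | $(1,\iota_\varsigma,0,v_{ij,\varsigma})$ | $1$ | $(1+\iota_\varsigma)/2$ |

This is a balanced null experiment of size polynomial in $m$. Its fit $\hat\theta$ corresponds to $\zeta=0$ and has the required margin.

Let $G(\zeta)=\sum_v\psi(v^\top\zeta)v$, summed over the list with multiplicities. Then $g_n=TG/(2n)$, so the KNG density is proportional to $e^{-\bar a\|G\|}$ with
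$$\bar a=\frac{T\epsilon}{8M}\asymp L^{2\nu-10},\qquad\frac{\bar a^2}k\asymp\mu L^{-5}.$$

By sign cancellation, $\sum_vvv^\top$ is diagonal. Its $s$ entry is $4kK+8|E|$, its $r$ entry is $4L^{14}+8|E|$, and its $y$ entries are $2K$. Its $x$ entries are at least $8L^{-2}$, with equality for the edge coordinates. Since $aH_0=\tfrac12\bar a\psi'(0)\sum_vvv^\top$,
$$a\kappa\asymp L^{2\nu-12},\qquad\sigma_D^2\le\frac{Ck}{\bar a^2}\Big(2+\frac k{K^2}+mL^4\Big)\le CL^{-12}.$$
Hence the database belongs to $\mathcal D(\gamma,\sigma_0)$ for large $m$.

### C.3 KNG maximizes the cubic form

Let $V=|G_s|+|G_r|+L$.

**Lemma 4.** With probability $1-o(1)$ as $m\to\infty$, uniformly over graphs, the KNG draw satisfies $V\le L^6$ and $|P(x)-P^*|\le C/L$.

*Proof.* Write $\xi=(s,r,y)$ and $U=(G_s,G_r,G_y)$. All estimates below hold on $\Theta$.

**Step 1: The balance equations.** Let $p_\pm=s\pm\Delta r$. Let $N$ and $N_0$ be the sums of $\iota_\varsigma\psi(v^\top\zeta)$ and $\psi(v^\top\zeta)$, respectively, over the graph cells. Both are $O(L)$, and $\|G_x\|\le C$. Define
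$$\Sigma_+=K\sum_j\{\psi(p_++y_j)+\psi(p_+-y_j)\},\qquad\Sigma_-=2kK\psi(p_-).$$
Because $\|y\|\le R$, Taylor's theorem gives $\Sigma_+=2kK\psi(p_+)+O(K)$. The components of $U$ are
$$G_s=\Sigma_++\Sigma_-+N_0,\qquad G_r=\Delta(\Sigma_+-\Sigma_-)+N,\qquad G_{y_j}=K\{\psi(p_++y_j)-\psi(p_+-y_j)\}.$$
Solving the first two equations gives
$$k\psi(p_\pm)=\frac\mu4\{\Delta G_s\pm(G_r-N)\}+O(1).\tag{12}$$
Since $\psi'\asymp1$ and $\mu/(k\Delta)=L^{-14}$,
$$|p_\pm|\le C\mu V/k,\qquad|s|+|r|\le CL^{-14}V,\qquad\|y\|\le C\|U\|/K.\tag{13}$$
In particular, when $V\le L^6$,
$$kp_+^2\le C,\qquad N=\bar N(x)+O(L^{-7}),\qquad\|x\|\le\varrho+O(L^{-8}).\tag{14}$$
The last bound uses the constraint $(s_0+s)^2+\|x\|^2\le R^2/4$.

**Step 2: The Jacobian.** For fixed $x$, the map $\xi\mapsto U$ is the gradient of a function with positive definite Hessian. It is therefore an injective local diffeomorphism. Let $\mathcal J$ be its Jacobian determinant.

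The $y$ block of its derivative is diagonal, with entries
$$K\{\psi'(p_++y_j)+\psi'(p_+-y_j)\}=2K\psi'(p_+)e^{O(y_j^2)}.$$
The whole derivative lies between constant multiples of one fixed diagonal matrix in the positive semidefinite order. Schur complements preserve this order. Hence the determinant of the $2\times2$ Schur complement of the $y$ block varies by at most a constant factor. For some $\mathcal J_0$ independent of $\zeta$,
$$\log(\mathcal J/\mathcal J_0)=k\log\{\psi'(p_+)/\psi'(0)\}+O(1)=\chi k\psi(p_+)+O(1+kp_+^2).$$
By (13), the middle expression is always $O(\mu V)$.

Put $\ell(U)=-\chi\mu(G_r+\Delta G_s)/4$ and $c_1=2|\chi\psi'''(0)|$. When $V\le L^6$, equations (11), (12) and (14) give
$$-\log(\mathcal J/\mathcal J_0)=\ell(U)+c_1\mu L^{-3}P(x)+O(\mu L^{-4}).$$

Let $\bar{\mathsf Q}$ have density proportional to $e^{-\bar a\|U\|}$ on $\mathbb R^{k+2}$. Relative to $dx\,\bar{\mathsf Q}(dU)$, the pair $(x,U)$ has unnormalized density
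$$f=e^{-\bar a(\|G\|-\|U\|)}\mathcal J_0/\mathcal J$$
on the image of $\Theta$, and zero elsewhere. We always have $f\le e^{C\mu V}$. When $V\le L^6$,
$$f\le\exp\{\ell(U)+c_1\mu L^{-3}P(x)+C\mu L^{-4}\}.\tag{15}$$
If also $\|U\|\ge k/(2\bar a)$, then
$$\bar a(\|G\|-\|U\|)\le\frac{\bar a\|G_x\|^2}{2\|U\|}\le C\mu L^{-5}.$$
At such points in the image of $\Theta$, the reverse of (15) holds with $-C$ in place of $C$.

**Step 3: Typical values of $U$.** We have $\mathrm E_{\bar{\mathsf Q}}V\le2L$ and $\mu=o(\bar a)$. For any fixed $C$, apply Lemma 1 in dimension $k+2$ to $(C+1)\mu V$. For large $m$,
$$\mathrm E_{\bar{\mathsf Q}}\big[e^{C\mu V}1\{V>L^6\}\big]\le\exp\{-\mu L^6+C'\mu L+C'\mu^2k/\bar a^2\}\le e^{-\mu L^6/2},\tag{16}$$
because $\mu k/\bar a^2\asymp L^5$.

Define
$$\mathcal U=\{V\le L^6,\ \|U\|\le2k/\bar a\},\qquad\mathcal U'=\mathcal U\cap\{\|U\|\ge k/(2\bar a)\}.$$
Under $\bar{\mathsf Q}$, the variable $\bar a\|U\|$ is Gamma$(k+2,1)$, so it lies outside $[k/2,2k]$ with probability at most $2e^{-ck}$. Also $|\ell(U)|\le C\mu V$ and $\mu L^6=o(k)$. Together with (16), these facts show that the integral of $e^\ell$ outside $\mathcal U'$ is $o(1)$.

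The constant $I=\mathrm E_{\bar{\mathsf Q}}e^\ell$ is finite, and it is at least one by Jensen's inequality. Hence
$$\mathrm E_{\bar{\mathsf Q}}\big[e^\ell1_{\mathcal U'}\big]\ge I/2.\tag{17}$$

**Step 4: These values are attained inside $\Theta$.** Fix $x$ with $\|x\|\le\varrho-1/L$. The feasible values of $\xi$ form a compact set containing a ball of radius $c/L$ about zero.

By (13), any feasible $\xi$ with image in $\mathcal U$ has $\|\xi\|\le CL^{-6}$, so it is an interior point. The attained part of $\mathcal U$ is therefore both closed and relatively open in $\mathcal U$. It is nonempty, because $\xi=0$ maps to $(N_0,N,0)\in\mathcal U$. Since $\mathcal U$ is convex, all of it is attained.

**Step 5: Comparing masses.** The set $\{\|x\|\le\varrho-1/L\}$ contains a ball of radius $1/L$ on which $P\ge P^*-C/L$. Relative to the range $\{\|x\|\le R/2\}$ of $x$, this ball has volume $(RL/2)^{-m}\ge e^{-\mu L^{-4}}$.

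Normalize $dx$ so that the range of $x$ has volume one. Steps 2 and 4 and (17) show that the total mass of $f$ is at least
$$I\exp\{c_1\mu L^{-3}P^*-C\mu L^{-4}\}.$$
By (15), the mass of $\{V\le L^6,\ P(x)<P^*-C_2/L\}$ is at most
$$I\exp\{c_1\mu L^{-3}P^*-(c_1C_2-C)\mu L^{-4}\}.$$
By (16), the mass of $\{V>L^6\}$ is at most $e^{-\mu L^6/2}$.

Since $\mu L^{-4}\to\infty$, both events have probability $o(1)$ when $C_2$ is a large constant. Finally, (14) gives $P(x)\le P^*+C/L$ on $\{V\le L^6\}$. $\square$

### C.4 Proof of Theorem 3

Put $\Omega_z=A_z-B_z/2$. Only graph cells contribute to $\Omega_z$, so
$$|\Omega_z|\le CLT/n,\qquad\Omega_0-\Omega_1=\frac T{2n}N.$$
At $\hat\theta$, both $\Omega_z$ vanish, and both denominators equal
$$\bar B=\frac{n_1w_1(s_0)}{n_0+n_1}\ge\eta\underline w>b.$$
Thus $\tau_b(\hat\theta)=0$.

On the event of Lemma 4, the average of $|v^\top\zeta|$ over all cells is at most
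$$C\big\{|p_+|+|p_-|+\|y\|/\sqrt k+L/(kK)\big\}\le Ck^{-1/2}.$$
Hence $B_z(\tilde\theta)=\bar B+O(k^{-1/2})$. With probability $1-o(1)$, all four Laplace noises are at most $L/n$ in absolute value. The floors and clipping are then inactive. By (11), (14) and Lemma 4,
$$\tilde\tau_b=-\frac T{2n\bar B}\big\{N+O(Lk^{-1/2}+L/T)\big\}=-\frac{4\iota\psi'''(0)T}{n\bar BL^3}\big\{P^*+O(1/L)\big\}.\tag{18}$$

The constants $\varrho$, $\bar B$ and $\psi'''(0)$ can be computed to accuracy $1/L$ in polynomial time. A simulation of $\tilde\tau_b$ with error $1/4$ would therefore determine $\omega$, through (10) and (18), with probability at least $3/4-o(1)$. A simulation of $\tilde\theta$ would do the same by evaluating $P(x)$. Either would place maximum clique in BPP. This proves (i).

For (ii), take any sequence of graphs with $m\to\infty$. Since $P^*\ge c$, Lemma 4 gives $\|x\|\ge c$, and (18) gives $|\tilde\tau_b|\ge cTL^{-3}/n$.

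By sign cancellation, the gradient of $N$ at $\zeta=0$ is $8|E|\psi'(0)$ times the unit vector in the $r$ direction. Hence $\nabla\tau_b(\hat\theta)$ lies in that direction and has norm at most $CLT/n$. The corresponding diagonal entry of $aH_0$ is of order $\bar aL^{14}$. Therefore
$$\mathrm{sd}_D\le C\frac Tn\Big(\frac{L\sqrt k}{\bar aL^{14}}+\frac1T\Big)\le C\frac TnL^{-3-\nu/2}.$$
Since $L^{\nu/2}\asymp d^{1/6}$, part (ii) follows. $\square$

### C.5 Proof of Theorem 4

This construction needs only $\psi'''(0)\ne0$. Choose $\iota$ so that $c_3:=-8\iota\psi'''(0)>0$. Use coordinates $\zeta=(s,r,x)$, so that $d=m+2$. Take $T$ copies of the following list, with $T$ chosen below.

- For each edge and each $\varsigma$, include one cell $(1,L^{-6}\iota_\varsigma,v_{ij,\varsigma})$.
- Include $n_0L^{33}$ controls with feature vector $(1,L^{-22},0)/2$.
- Include $n_1L^{33}$ treated records with feature vector $(1,-L^{-22},0)/2$.

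Set $G=2ng_n/T$ and $c_2=2n_1w_1(s_0)$, and define $N$ as before. Uniformly on $\Theta$,
$$G_s=L^{33}\{\psi(s)+O(L^{-22})\},\qquad G_r=L^{11}\{c_2+O(|s|+L^{-22})\}+L^{-6}N,\qquad\|G_x\|\le C.$$
If $s=O(L^{-22})$, then $N=\bar N(x)+O(L^{-5})$, and (11) gives
$$G_r=c_2L^{11}-c_3L^{-9}P(x)+O(L^{-10}).\tag{19}$$

Take $r=0$, and let $x$ be $1-1/L$ times a maximizer in (10). The intermediate value theorem gives a feasible $s=O(L^{-22})$ with $G_s=0$. At this point, $\|G\|\le G_r+CL^{-11}$. Hence
$$\min_\Theta\|G\|\le c_2L^{11}-c_3L^{-9}P^*+CL^{-10}.$$

Now consider any feasible point with $\|G\|\le\min_\Theta\|G\|+L^{-10}$. It has $|G_s|\le CL^{11}$, so $s=O(L^{-22})$. Combining $\|G\|\ge G_r$ with (19) gives $P(x)\ge P^*-C/L$. Feasibility gives $P(x)\le P^*+C/L$. The point therefore determines $\omega$.

Since $n/T\asymp L^{33}$, the tolerance $L^{-10}$ for $G$ is a tolerance of order $L^{-43}=m^{-129}$ for $g_n$. This exceeds $d^{-130}$ for large $m$.

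The graph cells alone give $H(\theta)\succeq cL^{-45}I$ on $\Theta$. Increasing $T$ increases $a$ and changes neither $g_n$ nor $H$. A sufficiently large polynomial $T$ thus ensures $aH\succeq d^\gamma I$, which proves the first claim.

We may also ensure $a\ge d^{132}$. Then (4) shows that $\tilde\theta$ meets the tolerance with probability $1-o(1)$. A simulation of $\tilde\theta$ with error $1/4$ would therefore determine $\omega$, which proves the second claim. $\square$
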